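# The lookahead needed for level-wise construction of irreducible tree-like relational features

Claude

*Autonomous unpublished manuscript*

**Abstract** A level-wise search cannot discard a conjunction as soon as it becomes reducible, because further atoms may make it irreducible again. We ask how many atoms the search must look ahead in order to reach every irreducible tree-like feature with at most $n$ atoms. For features of height two the answer is $\Theta(2^{\sqrt{2\log n}}(\log n)^{1/8})$. For every fixed height $d\ge3$ it lies, up to polylogarithmic factors, between $n^{1-1/H}$ and $n^{1-1/(H+1)}$, where $H=1+\frac12+\dots+\frac1{d-1}$. The exponent is therefore $1-1/(\ln d+O(1))$. Without a bound on height the answer is exactly $\lfloor(n-1)/2\rfloor$.

**Keywords** Inductive logic programming · Propositionalization · Reducibility · Lookahead

## 1 Introduction

Relational features are conjunctions of first-order atoms that serve as Boolean attributes. Systems such as WARMR (Dehaspe and Toivonen 1999) and RSD (Železný and Lavrač 2006) build them *level-wise*, one atom at a time. Many conjunctions met on the way are *reducible*, that is, equivalent to shorter ones, and one would like to prune them.

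Kuželka and Železný (2011) pointed out that such pruning is unsafe even for tree-like features. They responded with a *block-wise* construction, which joins finished subtrees and may discard a reducible one at once. A less radical remedy also suggests itself. The search could stay level-wise and abandon a branch only after $\ell$ reducible conjunctions in a row. We call $\ell$ the *lookahead*, and we ask how large it has to be.

The answer depends on the height of the features. At height two, where a car has loads and loads have shapes, the lookahead grows faster than every power of $\log n$ and more slowly than every positive power of $n$. One more level makes it polynomial. It stays polynomially smaller than $n$ at every fixed height, and its exponent approaches 1 at a rate governed by the harmonic series. The lower bounds show that no modest lookahead can replace block-wise construction. The upper bounds say that every irreducible tree of bounded height has a comparatively small part whose removal leaves it irreducible.

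Section 2 represents features as trees and Sect. 3 defines lookahead. Section 4 treats height two and Sect. 5 all greater heights. Earlier work is discussed in Sect. 6, and Sect. 7 concludes. The lemmas and proofs are collected in the Appendix.

## 2 Features as trees

By a *tree* we mean a finite, rooted, unordered tree with labelled nodes, taken up to isomorphism. We write $|t|$ for the number of nodes of $t$. The *level* of a node is its distance from the root, and the *height* of a tree is its largest level. The *children* of a node are the trees hanging directly below it. We write $\mathrm{ch}(t)$ for the set of children of the root of $t$, and $\mathrm{ch}(\mathcal G)$ for the union of these sets over a family $\mathcal G$. The symbol $\log$ denotes the binary logarithm.

**Definition 1** (Subsumption, Irreducibility) We write $t\preceq u$, and say that $t$ is *below* $u$ and $u$ is *above* $t$, if their roots have the same label and every child of $t$ is below some child of $u$. A tree is *irreducible* if none of its nodes has two children one of which is below the other.

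A feature in the sense of Kuželka and Železný (2011) is such a tree. Its nodes are the atoms, and the parent of an atom is the atom that outputs its input variable. A label records the predicate and the two argument positions of that variable. Their H-subsumption is the relation $\preceq$. By their Theorem 2, a block is H-reducible exactly when it contains two blocks on a common variable one of which H-subsumes the other, which agrees with Definition 1. Our height is one less than their depth of the deepest atom.

The trees in our lower bounds are features of simple templates, with unary atoms at the root and the leaves and binary atoms elsewhere. These templates grow with $n$. They must, since a fixed template has finitely many irreducible features (Kuželka and Železný 2011, Theorem 3).

## 3 Lookahead

A level-wise search may add an atom only after its input variable has been introduced. The conjunctions it passes through are therefore of the following kind.

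**Definition 2** (Prefix) A *prefix* of $t$ is obtained by removing some nodes other than the root, together with all their descendants. It is *proper* if at least one node is removed.

Every prefix of $t$ is below $t$. By induction on height, $\preceq$ is a partial order on irreducible trees. So an irreducible proper prefix of an irreducible tree is strictly below it.

**Definition 3** (Lookahead, Gap) Let $t$ be irreducible with $|t|\ge2$. Its *lookahead* is the least $\ell$ such that $t$ can be grown from its root through irreducible prefixes, adding at most $\ell$ nodes in each step. Its *gap* is the least value of $|t|-|t'|$ over irreducible proper prefixes $t'$. We denote by $\ell_d(n)$ the largest lookahead of an irreducible tree with height at most $d$ and at most $n$ nodes.

The number $\ell_d(n)$ is also the largest gap of such a tree. Indeed, the last step in growing $t$ is at least its gap. Conversely, we can dismantle $t$ by repeatedly passing to a largest irreducible proper prefix.

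*Example 1* Consider a car with three loads:

$$\begin{aligned}hasCar(C)&\wedge hasLoad(C,L_1)\wedge box(L_1)\wedge tri(L_1)\\&\wedge hasLoad(C,L_2)\wedge tri(L_2)\wedge circ(L_2)\\&\wedge hasLoad(C,L_3)\wedge circ(L_3)\wedge box(L_3).\end{aligned}$$

In every prefix that lacks one or two atoms, some load is below another. Three atoms can be removed, either as a whole load or as the first shape of each load. Both the gap and the lookahead are 3.

Clearly $\ell_1(n)=1$. The opposite extreme is also easy.

**Theorem 1** *If height is unrestricted, the largest lookahead of an irreducible tree with at most $n\ge3$ nodes is $\lfloor(n-1)/2\rfloor$.*

## 4 Features of height two

In an irreducible tree of height two, the children with a given root label form an antichain of sets. Example 1 shows two ways to make such an antichain smaller. We can remove a set, or we can shrink several sets simultaneously. The first is expensive when all sets are large. The second is expensive only when there are many sets. Balancing the two costs gives the following order of growth.

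**Theorem 2** $\ell_2(n)=\Theta\big(2^{\sqrt{2\log n}}\,(\log n)^{1/8}\big)$.

## 5 Features of bounded height

With one more level, polynomially many children suffice to make every change expensive.

*Example 2* Let $A$ be a set of $m\ge4$ leaf labels. For distinct $x,z\in A$, let $y(x,z)$ be the tree of height two whose children are the sets $A\setminus\{x\}$ and $\{x,z\}$. Put all these trees under one root. The result is irreducible and has $O(m^3)$ nodes. Removing a whole child costs $m+4$ nodes.

Suppose instead that all children are kept. If the pair in $y(x,z)$ is damaged, this child falls below all $m-1$ children $y(x,\cdot)$, so all of them must change. If its large set loses an element $w\ne z$, the same holds for the children $y(w,\cdot)$. In the remaining case, every changed child $y(x,z)$ loses only $z$ from its large set. It then falls below $y(z,x)$, which must change in the same way, and the two become equal. So the gap is at least $m-1$.

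Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. In the next two theorems, the constants hidden in $O(1)$ depend only on $d$.

**Theorem 3** *For every fixed $d\ge3$, $\ \ell_d(n)\ge n^{1-1/H_{d-1}}/(\log n)^{O(1)}$.*

**Theorem 4** *For every fixed $d\ge3$, $\ \ell_d(n)\le n^{1-1/(H_{d-1}+1)}(\log n)^{O(1)}$.*

Both exponents are $1-1/(\ln d+O(1))$. For height three they are $1/3$ and $3/5$. From height five on, the lookahead grows faster than $\sqrt n$.

An informal calculation explains the harmonic numbers. Suppose each node at level $j-1$ has $D_j$ children. A given sibling of that node can object to the removal of only one of them. So a typical removal forces a fraction of at most about $1/D_j$ of the siblings to change. If this fraction is attained and persists at every level above, the removal costs $n/D_j^{\,j}$ nodes. Making all these costs equal to $n/\Lambda$ gives $D_j=\Lambda^{1/j}$, so $n$ is a harmonic power of $\Lambda$.

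The proof of Theorem 3 realizes this picture, spending one level on a supply of incomparable trees. The work in Theorem 4 is to show that irregular trees cannot do much better.

## 6 Related work

The difficulty of searching among reduced formulas goes back to the refinement operator of Shapiro (1981). Van der Laag and Nienhuys-Cheng (1993) showed that this operator is incomplete and repaired it using inverse reduction. Niblett (1993) showed that natural complete operators cannot avoid non-reduced clauses. Kuželka and Železný (2011) gave a tree-like example of a reducible conjunction with an irreducible extension. More recently, Cropper and Cerna (2025) identified a kind of reducibility that does persist when literals are added. These works concern whether pruning is safe. We know of no earlier estimate of the delay that makes it safe for tree-like features.

Lookahead is familiar in inductive logic programming as a remedy for short-sighted heuristics (Blockeel and De Raedt 1997). Our trees are essentially concepts of the description logic $\mathcal{EL}$, whose neighbours in the subsumption order were studied by Kriegel (2019). A step to such a neighbour may rewrite the concept, whereas our steps only add atoms.

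In combinatorics, Schmerl and Trotter (1993) proved that a large indecomposable binary structure stays indecomposable after one or two suitable elements are deleted. The gap poses the same kind of question for irreducible trees. Our proofs use the shifting idea of Sperner (1928), the chain argument of Lubell (1966), and the Kruskal–Katona theorem in the form due to Lovász (1979).

## 7 Conclusions

We have determined the lookahead of level-wise construction exactly for unrestricted height, and up to a constant factor for height two. For greater fixed heights we have located the exponent $\alpha$ closely enough to determine $1/(1-\alpha)$ within an additive 1. The exact exponent at an individual height $d\ge3$ remains open. All these results concern the worst case, and the features that are useful for a particular dataset may need much less lookahead.

## Appendix: Theorems and proofs

Notation introduced for a theorem is local to that theorem and its lemmas.

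**Theorem 1** *If height is unrestricted, the largest lookahead of an irreducible tree with at most $n\ge3$ nodes is $\lfloor(n-1)/2\rfloor$.*

*Proof* A path has gap 1. In any other tree, remove the smallest child of the topmost branching node. That node and its ancestors have no siblings, so the result is irreducible. At most $(n-1)/2$ nodes are removed.

For the lower bound, let the root carry two paths of $\lfloor(n-1)/2\rfloor$ nodes each. Give the two leaves labels $b$ and $c$ and all other nodes label $a$. If a leaf is removed and neither path disappears, one path is below the other. □

We use the following result (Lovász 1979, Problem 13.31). If a family consists of $\binom xs$ sets of size $s$, where $x\ge s$ is real, then for each $j\le s$ its members have at least $\binom xj$ distinct subsets of size $j$.

**Lemma 1** *The members of a family of $t\le\binom{2p-1}{p}$ sets of size $p$ have at least $t$ distinct subsets of size $p-1$. They have more than $t$ if $0<t<\binom{2p-1}p$.*

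*Proof* For $t>0$ write $t=\binom xp$ with $p\le x\le2p-1$. Then $\binom x{p-1}=tp/(x-p+1)$. □

**Theorem 2** $\ell_2(n)=\Theta\big(2^{\sqrt{2\log n}}\,(\log n)^{1/8}\big)$.

*Proof* Let $n(g)$ be the least size of an irreducible tree with height at most two and gap at least $g$. For large $g$, define $r$ by $\binom{2r-1}r<g\le\binom{2r+1}{r+1}$. We show that

$$\binom{g+r-2}{r-1}\le n(g)\le1+g\binom{g+r-1}{r}.\tag{1}$$

For the right inequality, take as children all $(g-1)$-subsets of a $(g+r-1)$-set. Suppose an irreducible proper prefix lacks fewer than $g$ nodes. It keeps all children and shrinks $t$ of them, where $0<t<g$. The complements of the shrunk sets form an antichain of $t$ sets, each of size greater than $r$. An $r$-subset of one of them is the complement of an original set, and that set must have been shrunk too. So there are at most $t$ such $r$-subsets.

While the largest size $p$ in this antichain exceeds $r+1$, use Lemma 1 to replace its $p$-sets by equally many of their $(p-1)$-subsets. This keeps an antichain and creates no new $r$-subset. We end with $t$ sets of size $r+1$. By Lemma 1 they have more than $t$ subsets of size $r$, a contradiction.

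For the left inequality, take a tree with gap at least $g$. Every child has at least $g$ nodes, since it could be removed. Consider the children with one fixed root label. Let $\mathcal A$ consist of the largest sets among them, of size $s\ge g-1\ge r$. Write $|\mathcal A|=\binom xs$ and suppose that $x\le s+r-1$. By averaging, some $(s-r)$-set $\sigma$ lies in at least one and at most

$$\binom xs\binom sr\Big/\binom x{s-r}=\binom{x-s+r}r\le\binom{2r-1}r<g$$

members of $\mathcal A$. Apply Lemma 1 and Hall's theorem to the parts of these members outside $\sigma$. We can then remove one element outside $\sigma$ from each of them so that the results are distinct.

An unchanged set containing one of the results would contain $\sigma$, and so have size less than $s$. It would therefore equal that result and lie inside a member of $\mathcal A$, which is impossible. Thus the new tree is irreducible, contrary to the assumed gap. Hence $x>s+r-1$, which completes (1).

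Put $\gamma=\log g$. Stirling's formula gives $r=\gamma/2+(\log\gamma)/4+O(1)$, so (1) yields

$$\log n(g)=r\gamma-r\log r+O(r)=\gamma^2/2-(\gamma\log\gamma)/4+O(\gamma).$$

For $g=\ell_2(n)$ we have $n(g)\le n<n(g+1)$. Consequently $\sqrt{2\log n}=\gamma-(\log\gamma)/4+O(1)$, that is, $\gamma=\sqrt{2\log n}+(\log\log n)/8+O(1)$. □

We turn to the construction for Theorem 3. All inner nodes have the same label. Fix $m\ge2$ and $k\ge3$, and put $q=6k$ and $Q=\binom qk$. Let $A_1,\dots,A_m$ be disjoint sets of $q+1$ leaf labels each. For $z\in A_j$ and a $k$-set $S\subseteq A_j\setminus\{z\}$, the *star* $(z,S)$ at $j$ consists of the set $A_j\setminus\{z\}$ and the pairs $\{z,w\}$ with $w\in S$. Declare two stars at each $j$ *reserved*. Let $Y(z,S)$ be the tree of height two obtained from the family $\{A_1,\dots,A_m\}$ by replacing $A_j$ with the star $(z,S)$.

**Definition 4** (Standard tree, Variant) Let $\mathcal R_2$ consist of the trees $Y(z,S)$ whose star is not reserved. A *variant* of such a tree replaces each of the other $m-1$ sets $A_i$ by a reserved star at $i$.

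Let $h\ge3$. A *standard* tree of height $h$ has one child at each *position* $a\in\mathcal R_{h-1}$. This child is $a$ or a variant of $a$, and at most two children are variants. Declare $p_h\ge4$ variants of each $a\in\mathcal R_{h-1}$ *plain*. Let $\mathcal R_h$ consist of the standard trees with exactly one variant child, which is plain. The position of that child is the *class* of the tree. A *variant* of a member of $\mathcal R_h$ has in addition a non-plain variant at a second position.

The members of $\mathcal R_h$ are pairwise incomparable. The variants of a member are pairwise incomparable, strictly below it, and below no other member. For $h=2$ these facts hold because distinct stars are incomparable. Given the facts for $h-1$, children at different positions are incomparable. So standard trees of height $h$ are irreducible and are compared position by position, which gives the facts for $h$.

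A standard tree of height $h$ has $N_h=|\mathcal R_{h-1}|$ children, where $N_3=m((q+1)Q-2)$ and $N_{h+1}=p_hN_h$.

**Lemma 2** (i) *Every proper prefix of a member of $\mathcal R_2$, or of a variant of one, is below at least two members of $\mathcal R_2$.* (ii) *An irreducible proper prefix of a standard tree of height three that keeps all children changes at least $Q/12$ of them.*

*Proof* Call the sets $A_j$ and $A_j\setminus\{z\}$ *large*. If a large set loses $w$, the prefix is below $Y(w,S)$ for every $S$ containing $z$, or for every $S$ if the set was $A_j$. There are at least $Q/6$ such $S$.

If a pair of a star $(z,S)$ is damaged, let $S'\subsetneq S$ index its intact pairs. The prefix is below $Y(z,S'')$ for every $k$-set $S''\supseteq S'$. There are at least $5k+1$ such sets, and $Q$ of them if $S'$ is empty. Discarding the two reserved stars gives (i).

For (ii), note that for a fixed $z$ all but at most four trees $Y(z,S)$ are children of the standard tree. Any child above a changed child must be changed itself. So we are done if a large set is damaged or some $S'$ is empty, because $Q/6-4\ge Q/12$.

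Suppose neither happens, and fix $z$ such that some star $(z,S)$ is damaged. Then some children of the form $Y(z,\cdot)$ are changed. Their sets $S'$ are distinct and form an antichain $\mathcal S$, since an inclusion would put one changed child below another. Let $\mathcal U$ be the family of $k$-sets containing a member of $\mathcal S$. All but four members of $\mathcal U$ give changed children, so $|\mathcal U|\le|\mathcal S|+4$.

On the other hand, a random maximal chain of subsets of a $q$-set meets $\mathcal S$ at most once, and meets $\mathcal U$ whenever it meets $\mathcal S$. Hence $|\mathcal S|/\binom q{k-1}\le|\mathcal U|/Q$. This gives $|\mathcal U|>5|\mathcal S|$, a contradiction. □

For a prefix $t'$ of a standard tree, let $I(t')$ be the set of positions at which the child is changed or removed.

**Lemma 3** *An irreducible proper prefix $t'$ of a standard tree of height $h$ is below every member of $\mathcal R_h$ whose class lies in $I(t')$.*

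*Proof* Let $a\in I(t')$. A member of class $a$ has every $b\in\mathcal R_{h-1}\setminus\{a\}$ as a child. This takes care of the children of $t'$ at other positions. The child at position $a$, if present, is below two members of $\mathcal R_{h-1}$, by Lemma 2(i) or by induction. One of them differs from $a$. □

**Theorem 3** *For every fixed $d\ge3$, $\ \ell_d(n)\ge n^{1-1/H_{d-1}}/(\log n)^{O(1)}$.*

*Proof* Put $P_h=mN_3\cdots N_h$, with $P_2=m$. Our trees of height $h$ have between $P_h$ and $O(qP_h)$ nodes. Let $\mu_2=1/(12m(q+1))$ and $\mu_j=1/N_j$ for $j\ge3$. We claim that for every standard $t$ of height $h$ and every irreducible proper prefix $t'$, some $j\in\{2,\dots,h\}$ satisfies

$$|I(t')|\ge2^{-h}\mu_jN_h\qquad\text{and}\qquad|t|-|t'|\ge P_h(2^{-h}\mu_j)^{h-j+1}.\tag{2}$$

If a child is removed, take $j=h$. If none is removed and $h=3$, take $j=2$. Lemma 2(ii) then gives at least $\mu_2N_3\ge P_3\mu_2^2$ changed children.

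Otherwise let $u'$ be a changed child that loses the fewest nodes, and take its $j$ by induction. By Lemma 3, $u'$ is below $|I(u')|p_{h-1}\ge4$ members of $\mathcal R_{h-1}$. All but two of them are children of $t$ and must be changed. So $|I(t')|/N_h\ge|I(u')|/(2N_{h-1})$, which gives the first inequality. Multiplying it by the loss of $u'$ gives the second.

Now let $\Lambda$ be large and $m=\lceil\Lambda^{1/(d-1)}\rceil$. Take the least $k$ with $N_3\ge\Lambda^{1/(d-2)}$, and set $p_h=\lceil\Lambda^{1/(d-h)-1/(d-h+1)}\rceil$ for $3\le h<d$. Then $q=O(\log\Lambda)$ and $N_j=\Theta(\Lambda^{1/(d-j+1)})$ for $3\le j\le d$. There are enough variants, because each tree has at least $2^{m-1}-\sum_hp_h$ of them.

We have $P_d=\Theta(\Lambda^{H_{d-1}})$. By (2), a standard tree of height $d$ has gap $\Omega(P_d/(\Lambda q^{d-1}))$. Choosing $\Lambda^{H_{d-1}}=n/(\log n)^2$ finishes the proof. □

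It remains to prove Theorem 4. Fix an irreducible tree $T$ with height at most $d$, at most $n$ nodes and gap $g$, where $n$ is large. Put

$$\Lambda=n/g,\qquad r=\lceil\log n\rceil+2,\qquad K_i=r^{10\cdot3^i}.$$

We write $a\lesssim b$ if $a\le b\,r^{O(1)}$, with an exponent depending only on $d$. A set of trees $Y$ *dominates* a set $X$ if every member of $X$ is below a member of $Y$. A tree $t$ dominates $X$ if $\mathrm{ch}(t)$ does.

We shall find many cheap changes somewhere in $T$ and carry them to the root one level at a time. The first step is to select a part of $T$ in which to work.

**Definition 5** (Tiny tree) A tree rooted at level $i$ of $T$ is *tiny* if it has at most $rK_i$ children and all of them are tiny.

Leaves are tiny, and tiny trees have size $\lesssim1$. We may therefore assume that $T$ is not tiny.

**Definition 6** (Admissible prefix) Suppose that a family $\mathcal G_i$ and sets of trees $Z_i,O_i$ are given. A prefix $t'$ of $t\in\mathcal G_i$ is *admissible* if it is irreducible, $Z_i\subseteq\mathrm{ch}(t')$, and $t'\preceq o$ implies $t\preceq o$ for all $o\in O_i$.

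**Lemma 4** *For some $j\le d-1$ there are $\mathcal G_i,Z_i,O_i$ for $0\le i\le j$, with $\mathcal G_0=\{T\}$ and $O_0=\emptyset$, such that:*

(a) *$Z_i\subseteq\mathrm{ch}(t)$ for all $t\in\mathcal G_i$, and $|O_i|\le K_i/2$.*

(b) *For $i\ge1$, $\ \mathcal G_i\subseteq\mathrm{ch}(\mathcal G_{i-1})\setminus Z_{i-1}$ and $\mathrm{ch}(O_{i-1})\subseteq O_i$.*

(c) *For $i\ge1$, every $u\in\mathrm{ch}(\mathcal G_{i-1})$ above an admissible prefix of a member of $\mathcal G_i$ belongs to $\mathcal G_i$.*

(d) *Some member of $\mathcal G_j$ has $K_j$ tiny children outside $Z_j$ that are maximal in $\mathrm{ch}(\mathcal G_j)$.*

*Proof* At level $i$ we start with a nonempty family $\mathcal P_i$ none of whose maximal members is tiny. Initially $\mathcal P_0=\{T\}$. Set $\mathcal G=\mathcal P_i$ and $Z=\emptyset$. In each round, let $Y$ be the set of tiny maximal members of $\mathrm{ch}(\mathcal G)$ outside $Z$, and apply the first rule that fits.

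1. If a member of $\mathcal G$ has $K_i$ children in $Y$, finish the construction with $j=i$.
2. If some $G\in\mathcal G$ has $Y\subseteq\mathrm{ch}(G)$, finish this level.
3. Otherwise the sets $\mathrm{ch}(G)\cap Y$ take at least two inclusion-maximal values. Add to $Z$ one that is attained by at most half of $\mathcal G$, and keep only the members attaining it.

Throughout, $\mathcal G$ consists of the members of $\mathcal P_i$ that dominate $Z$, and they have all trees of $Z$ as children. Let $\mathcal G_i,Z_i$ be the final values.

Suppose the level ends by rule 2, and put $W=Z\cup Y$. Rule 3 was used at most $\log n$ times, so $|W|\le rK_i$. Let $\mathcal P_{i+1}$ consist of the members of $\mathrm{ch}(\mathcal G_i)$ that are below no member of $W$. If this family were empty, the tree $G$ of rule 2 would have $\mathrm{ch}(G)=W$. It would then be tiny and maximal in $\mathcal P_i$, which is excluded. A maximal member of $\mathcal P_{i+1}$ is maximal in $\mathrm{ch}(\mathcal G_i)$ and lies outside $W$, so it is not tiny.

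Put $O_{i+1}=W\cup\mathrm{ch}(O_i)$. Its members are tiny, and $|O_{i+1}|\le rK_i(1+|O_i|)\le K_{i+1}/2$. To check (c), let $u\in\mathrm{ch}(\mathcal G_i)$ be above an admissible prefix of $t\in\mathcal G_{i+1}$. If $u$ were below a member of $W$, then $t$ would be too. So $u\in\mathcal P_{i+1}$, and $u$ dominates $Z_{i+1}$, as required. All trees at level $d$ are tiny, so rule 1 applies at some level $j\le d-1$. □

Fix these families. The next observation follows from (b).

(∗) Let $a\in\mathcal G_i$ be a child of $G\in\mathcal G_{i-1}$, and let $a'$ be an admissible prefix of $a$ that is below no sibling of $a$. Then replacing $a$ by $a'$ gives an admissible prefix of $G$.

**Lemma 5** *If $t'$ is an admissible proper prefix of $t\in\mathcal G_i$ and $|t|-|t'|<g$, then some $u\in\mathcal G_i$ satisfies $t'\preceq u$ and $t\not\preceq u$.*

*Proof* For $i=0$ there is no such prefix. Let $i\ge1$ and suppose there is no such $u$. By (c), there is none in $\mathrm{ch}(\mathcal G_{i-1})$ either. Replace $t$ by $t'$ in a member of $\mathcal G_{i-1}$ having $t$ as a child. By (∗), this is a counterexample at level $i-1$. □

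We now describe the families of changes that will be carried upward.

**Definition 7** (System) A *system* of cost $c$ at level $i$ has a set $E$ of at least $K_i/6$ *directions*. It gives each $t\in\mathcal G_i$ a *defect* $C(t)$, which is a subset of $E$ or the symbol $\infty$. We regard $\infty$ as a superset of every set. A tree is *full* if its defect is empty, and *live* if its defect is finite and nonempty.

For live $t$ and nonempty $R\subseteq E\setminus C(t)$, the system specifies an admissible proper prefix $t^R$ with $|t|-|t^R|\le c|R|$. For every $t$ we put $t^\emptyset=t$. We require:

(S1) Some tree is live, and finite defects have at most $r$ elements.

(S2) If $t\preceq u$, then $C(u)\subseteq C(t)$.

(S3) If $t$ is live, $t\not\preceq u$ and $t^R\preceq u^S$, then $u$ is live, $C(u)\cap R\ne\emptyset$, and $C(u)\cup S\subseteq C(t)\cup R$.

For $i\ge1$ we give defect $\infty$ to the other members of $\mathrm{ch}(\mathcal G_{i-1})$. By (c), this preserves (S2) and (S3).

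**Definition 8** (Bundling) A *bundling* at level $i$ consists of a tree $F\in\mathcal G_i$, a *base* set $B$ dominated by $F$, and nonempty *bundles* $X_k\subseteq\mathrm{ch}(F)\setminus Z_i$ indexed by a set $E$ of at least $K_i$ directions. For any tree $G$ that dominates $B$, let $C(G)$ be the set of $k$ such that $G$ does not dominate $X_k$. For other trees let $C(G)=\infty$. Call $G\in\mathcal G_i$ *relevant* if $G=F$ or $C(G)$ is finite and nonempty.

The bundling has *cost* $c$ if the following holds for every relevant $G$ and every $R\subseteq E\setminus C(G)$. There is an irreducible prefix $G^R$ with $C(G^R)=C(G)\cup R$, obtained by removing at most $c|R|$ nodes, all of them in children that belong to $\bigcup_{k\in R}X_k$.

To *freeze* a direction $k$ is to move $X_k$ into the base. Defects containing $k$ become infinite, and the others do not change. Suppose we freeze each direction independently with probability $1/2$. A defect with more than $r$ elements stays finite with probability below $1/(4n)$, and $|\mathcal G_i|\le n$. So we can freeze between one third and two thirds of the directions in such a way that all finite defects in $\mathcal G_i$ have at most $r$ elements. We call this *thinning*.

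**Lemma 6** *A bundling of cost $c<g$ yields a system of cost $c$ with at least $|E|/6$ directions, all of whose live trees are relevant.*

*Proof* Freeze one direction from each finite nonempty defect of a member of $O_i$, and then thin. At least $|E|/6$ directions remain. Property (S2) holds for all trees.

Let $G$ be relevant, and suppose that $G^R\preceq V$ and $G\not\preceq V$. Then $C(V)$ is finite, and some changed or removed child of $G$ is below no child of $V$. Hence $C(V)$ meets $R$. This is impossible for $V\in O_i$, so $G^R$ is admissible. For $V\in\mathcal G_i$ it gives the first two assertions of (S3). The third is $C(V^S)\subseteq C(G^R)$. Finally, Lemma 5 applied to any $F^{\{k\}}$ produces a live tree. □

The next lemma is the main step. Either a system moves up one level at no extra cost, or its cost grows and we obtain a second family of changes, which remove whole children.

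**Lemma 7** *Let a system at level $i\ge1$ have $K$ directions and cost $c<g$. Then one of the following holds.*

(i) *There is a system at level $i-1$ with at least $K/4$ directions and cost $c$, each of whose live trees has a live child.*

(ii) *There are integers $x,s\ge1$ and two bundlings at level $i-1$. The first has $\gtrsim K$ directions and cost $\lesssim xc$. The second has $\gtrsim xK$ directions and cost $2s$. In both, every relevant tree has $\gtrsim xK$ live children with at least $s$ nodes each.*

*Proof* We call the members of $\mathcal G_{i-1}$ *parents*.

*Step 1: choice of a state.* We allow two operations on the given system. *Contracting* a set $N$ of directions deletes it from $E$ and from all finite defects. *Suppressing* a full tree $h$ gives defect $\infty$ to all live trees below $h$. Both preserve (S2) and (S3). For suppression, note that $t^R\preceq u\preceq h$ implies $t\preceq h$, because $h$ is not live. Neither operation makes a tree live, and full trees stay full.

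After any sequence of these operations, call a parent *active* if it has a live child. Let $\Phi(G)$ be the set of full trees that are below children of $G$. A *state* consists of the modified system and an inclusion-maximal set $\Phi$ among the sets $\Phi(G)$ with $G$ active.

For a state, let $\mathcal A$ be the family of active parents that dominate $\Phi$. Let $\delta$ be the largest size of the defect of a live child of a member of $\mathcal A$, and let $\nu$ be the number of contracted directions. Put $M=\lfloor K/(8r)\rfloor$. Choose a state that minimizes

$$\log|\mathcal A|+\delta+\frac\nu{2M},\tag{3}$$

and, subject to this, has the fewest live trees. For the unmodified system (3) is at most $2r$, so $\nu\le K/2$. From now on $E$, $C$, "live" and "full" refer to the chosen state. It has three properties.

(A) *If $G\in\mathcal A$ has a live child $a$ and $k\in E\setminus C(a)$, then some $G'\in\mathcal A$ dominates $\mathrm{ch}(G)\setminus\{a\}$ and has a live child whose defect contains $k$.*

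If $a^{\{k\}}$ is below a sibling of $a$, take $G'=G$ and use (S3). Otherwise apply (∗) and Lemma 5. We get a parent $G'$ that dominates $\mathrm{ch}(G)\setminus\{a\}$ and has a child above $a^{\{k\}}$ but not above $a$. By (S3), that child is as required. By (S2), members of $\Phi$ lie below full children only. So $G'$ dominates $\Phi$ and belongs to $\mathcal A$.

(B) *A full tree above one live member of $\mathrm{ch}(\mathcal A)$ is above all of them. In particular, it does not belong to $\mathrm{ch}(\mathcal A)$.*

If it were not above all of them, suppressing it would leave some member of $\mathcal A$ active. With the same $\Phi$, we would get a state with fewer live trees and no larger value of (3). The second assertion holds because siblings are incomparable.

(C) *Let $|N|\le M$, and let $G\in\mathcal A$ have a live child whose defect is not contained in $N$. Contract $N$ and extend the new set $\Phi(G)$ to a maximal one. The resulting state has $\mathcal A'\subseteq\mathcal A$, $\ |\mathcal A'|>|\mathcal A|/2$ and $\delta'=\delta$.*

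The parent $G$ stays active, so the state exists. Members of $\mathcal A'$ were active before and dominate $\Phi$. Thus $\mathcal A'\subseteq\mathcal A$ and $\delta'\le\delta$. The last term of (3) grows by at most $1/2$, and minimality gives the rest.

*Step 2: split sets.* For $J\subseteq E$ with $|J|=8r$, let $U_J$ be the set of live trees whose defect is contained in $J$. Call $J$ *split* if some $G\in\mathcal A$ has a child in $U_J$ and a live child outside $U_J$. Among such $G$, choose $X_J=\mathrm{ch}(G)\cap U_J$ maximal with respect to domination.

(D) *If $G\in\mathcal A$ dominates $X_J$ and has a live child outside $U_J$, then $\mathrm{ch}(G)\cap U_J=X_J$. More than half of the members of $\mathcal A$ satisfy this equality.*

By (S2) and (B), children of $G$ above members of $X_J$ lie in $U_J$. So the antichain $\mathrm{ch}(G)\cap U_J$ dominates $X_J$, and by maximality equals it. Now apply (C) to $N=J$ and the parent that defined $X_J$. The members of $X_J$ become full. Hence every member of $\mathcal A'$ dominates $X_J$ and has a live child outside $U_J$. This proves (D).

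Take a maximal family of pairwise disjoint split sets, and let $N$ be its union.

*Step 3: the case $|N|\le M$.* By (A), we can apply (C) to $N$. Since $\delta'=\delta$, some $G\in\mathcal A$ has a live child $a$ with $C(a)\cap N=\emptyset$.

Any such $G$ has no other live child. Suppose $b$ were one, and apply (A) to $b$ and a direction $k\notin C(a)\cup C(b)$. The parent $G'$ obtained has a child above $a$. By (S2) and (B), this child is live and its defect is contained in $C(a)$. Then every $8r$-set that contains $C(a)$ and avoids $N\cup\{k\}$ is split, contrary to the maximality of our family.

Define a system on the parents with directions $E\setminus N$. For $G$ and $a$ as above, put $C(G)=C(a)$, and obtain $G^R$ by replacing $a$ with $a^R$. This prefix is admissible by (S3) and (∗). Put $C(G)=\emptyset$ if $\Phi(G)\supsetneq\Phi$, and $C(G)=\infty$ for all remaining parents. Then (S1) holds.

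For (S2), a parent above a full parent is full. So let $G$ be live with live child $a$, and let $G\preceq G'$ where $G'$ is not full. Then $\Phi(G')=\Phi$. A child of $G'$ above $a$ cannot be full, since it would then lie below a full sibling of $a$. So it is live with defect contained in $C(a)$. Hence $G'$ is live and $C(G')\subseteq C(G)$.

For (S3), let $G^R\preceq(G')^S$ and $G\not\preceq G'$. Some child $b$ of $G'$, or its replacement in $(G')^S$, is above $a^R$, while $a\not\preceq b$. By (S3) at level $i$, $b$ is live and its defect avoids $N$. Also $G'$ dominates $\Phi$. So $G'$ is live, $b$ is its only live child, and $a^R\preceq b^S$. Now (S3) at level $i$ gives the claim. Thus (i) holds.

*Step 4: the case $|N|>M$.* Our family has more than $M/(8r)$ members. By (D), some $F\in\mathcal A$ has $\mathrm{ch}(F)\cap U_J=X_J$ for at least half of them. For each such $J$ there are powers of two $x,s\le n$ such that $|X_J|\le2rx$ and at least $x$ members of $X_J$ have size in $[s,2s)$. Keep the sets $J$ with the most frequent pair $(x,s)$. At least $K/r^5$ remain. Take their sets $X_J$, which are pairwise disjoint, as bundles. Take $\Phi$ as the base, and thin.

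We claim that a relevant $G$ satisfies $\mathrm{ch}(G)\cap U_J=X_J$ for every bundle that it dominates, frozen or not. This is known for $F$. For another relevant $G$, no full child is above a member of a bundle, since by (B) the defect of $G$ would then be empty. So $G$ has a child in $U_J$ for every bundle $X_J$ that it dominates. At least two bundles are frozen. Therefore $G\in\mathcal A$, and (D) proves the claim.

For each remaining $J$ and each $t\in U_J$, choose a set $R(t)\subseteq J\setminus C(t)$ uniformly and independently. For distinct $t,u\in U_J$, the inclusion $R(u)\subseteq C(t)\cup R(t)$ has probability at most $(3/4)^{6r}<1/(16n^2)$. The event $R(t)=\emptyset$ is still less likely. Fix a choice avoiding all these events. Put $\varphi_J(t)=t^{R(t)}$ on $U_J$, and $\varphi_J(t)=t$ for the other children of parents. By (S3),

$$\varphi_J(t)\preceq\varphi_J(u)\quad\text{implies}\quad t\preceq u.\tag{4}$$

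For relevant $G$, obtain $G^R$ by applying $\varphi_J$ to the children in $X_J$, for each $J\in R$. By the claim and (4), $G^R$ is irreducible. It no longer dominates these bundles, since their members were children of $G$ and have become strictly smaller. The children that dominated the base and the other bundles are unchanged. So this first bundling has cost $16r^2xc$.

The second bundling has the same $F$ and the same base. Divide the unfrozen bundles into groups of $r+1$, discarding any remainder. From each group form $x$ disjoint new bundles, each containing one tree of size in $[s,2s)$ from every old bundle of the group.

A tree $G$ relevant for the second bundling is relevant for the first, so it fails to dominate at most $r$ old bundles. By the claim, every new bundle contains a child of $G$. Obtain $G^R$ by removing one such child for each direction in $R$. A removed child is a live child of $F$, so it is above no other member of any bundle and above no member of $\Phi$. Hence $C(G^R)=C(G)\cup R$, and the cost is $2s$.

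The two bundlings have at least $K/r^7$ and $xK/r^7$ directions respectively, and $K/r^7\ge K_{i-1}$. By the claim, the frozen bundles supply every relevant tree with $\gtrsim xK$ live children of size at least $s$. Thus (ii) holds. □

**Lemma 8** *For a system at level $i$ with $K$ directions and cost $c$, there are integers $0\le\rho\le i$ and $m\ge1$ such that at least $m$ nodes at level $i$ of $T$ are roots of live trees, and*

$$m\lesssim\Lambda^{H_\rho},\qquad g\lesssim cm/K^\rho.$$

*The same holds for a bundling, with relevant trees in place of live ones.*

*Proof* If $c\ge g$, take $\rho=0$ and $m=1$. At level 0 this is always the case, by the definition of the gap. Let $c<g$. By Lemma 6 it suffices to treat systems. We use induction on $i$ and apply Lemma 7. In case (i), the values $\rho,m$ of the new system will do.

In case (ii), let $(\rho_1,m_1)$ and $(\rho_2,m_2)$ be the values for the two bundlings. Choose an integer $D$ with $xK\lesssim D\le xK$ such that every relevant tree has at least $D$ live children of size at least $s$. Put $\rho=\rho_1+1$ and $m=m_1D$. There are at least $m$ roots of live trees at level $i$, and

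$$g\lesssim xc\,m_1/K^{\rho_1}\lesssim cm/K^\rho.$$

It remains to bound $m$. Counting nodes gives $m_1Ds\le n$ and $m_2Ds\le n$. The second bundling gives $g\lesssim sm_2/D^{\rho_2}$. Together these imply

$$D^{\rho_2+1}\lesssim\Lambda\qquad\text{and}\qquad m\le n/s\lesssim\Lambda m_2/D^{\rho_2}.\tag{5}$$

If $\rho_2\ge\rho$ or $D\le\Lambda^{1/\rho}$, then $D\lesssim\Lambda^{1/\rho}$, and so $m\lesssim\Lambda^{H_{\rho-1}+1/\rho}=\Lambda^{H_\rho}$. Otherwise the second inequality in (5) gives

$$m\lesssim\Lambda^{1+H_{\rho_2}-\rho_2/\rho}\le\Lambda^{H_\rho},$$

because $H_\rho-H_{\rho_2}\ge(\rho-\rho_2)/\rho$. □

**Theorem 4** *For every fixed $d\ge3$, $\ \ell_d(n)\le n^{1-1/(H_{d-1}+1)}(\log n)^{O(1)}$.*

*Proof* Take the $K_j$ tiny children from Lemma 4(d) as one-element bundles, with an empty base. They are maximal in $\mathrm{ch}(\mathcal G_j)$, so a member of $\mathcal G_j$ dominates such a bundle only by having its element as a child. Removing these children makes this a bundling of cost $\lesssim1$ at level $j\le d-1$. Lemma 8 gives $g\lesssim(n/g)^{H_{d-1}}$, which is the stated bound. □
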